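\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{postulate}{Postulate}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Recovery Principle for Atomic Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{recovery principle} of Peng, Kleinberg, and Garg, which says that a nearly optimal sparse dictionary recovers the directions and activations of all sufficiently prevalent atoms, even when it is too small to hold every atom. The proof has two steps. A midpoint argument gives a change of basis between each well-reconstructed atomic support and a learned support. A diagonal entry of the identity $W^{-1}W=I$ then pairs each atom with a learned feature. The same proof shows that activation recovery needs no assumption about which atoms occur together, so the hierarchical recovery principle follows as a special case.
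\end{abstract}

\section{Introduction}

Sparse autoencoders (SAEs) aim to split a language model representation $f(x)\in\RR^d$ into a few meaningful parts. Under the linear representation hypothesis \cite{elhage,park}, such parts exist. There are $M$ directions, the columns of a matrix $A$, and a sparse nonnegative vector of activations $z(x)$ with
\begin{equation}
f(x)=Az(x).
\end{equation}
Peng, Kleinberg, and Garg \cite{pkg} call these features \emph{atoms}. An SAE has room for some number $m$ of features, which may be far below $M$. Why should any of them be atoms?

The main theorem of \cite{pkg}, the recovery principle, gives an answer. If a dictionary has the right sparsity and nearly optimal loss, it recovers each atom whose prevalence is a large constant times the total prevalence outside the top $m$. The constant is independent of $m$ and $M$. This independence is what turns the theorem into predictions about scaling SAEs, and it is the main difficulty in the proof.

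The proof in \cite[Appendix~B]{pkg} follows a plan familiar from uniqueness results in dictionary learning \cite{aharon,hillar,garfinkle}: match atomic subspaces to learned subspaces, then intersect subspaces until only lines remain. Here we prove the same theorem (Theorem~\ref{thm:recovery}) more directly.
\begin{itemize}
\item To match subspaces, \cite{pkg} inductively constructs $K$ nested balls, where $K$ is the sparsity. We read the learned support off a single point, and verify it with a midpoint identity (Lemma~\ref{lem:basis}).
\item To isolate an atom, \cite{pkg} proves that intersections of arbitrarily many nearly matching subspaces nearly match. We take the largest of $K$ numbers that sum to one (Lemma~\ref{lem:partner}).
\item To finish, \cite{pkg} uses an anti-concentration bound for signed linear forms, and a further volume estimate to rule out a flipped direction. Our change of basis is nonnegative up to a small error, which makes both unnecessary.
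\end{itemize}

The shorter argument also proves more. Activations are recovered under every pattern of co-occurrence among atoms (Theorem~\ref{thm:activation}). The hierarchical recovery principle, which has its own proof in \cite{pkg}, is an immediate consequence (Corollary~\ref{cor:hierarchy}).

\section{Overview}\label{sec:overview}

We first explain the two steps when reconstruction is exact. Write $B$ for the learned matrix, and suppose that any $2K$ columns of $A$, or of $B$, are linearly independent. Call a set $S$ of $K$ atoms good if each point of the cube $A_S[0,1]^S$ equals $Bv$ for a nonnegative $K$-sparse vector $v$, its code.

\paragraph{One point determines the learned support.}
Let $v$ be the code of the center $y$ of a good cube, and let $J$ be its support. For $k\in S$ and small $h>0$, let $v^\pm$ be the codes of $y\pm ha_k$. A small move cannot switch off a coordinate in $J$. Hence $v^++v^--2v$ has at most $2K$ nonzero entries. It lies in the kernel of $B$, so
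\[
v^++v^-=2v.
\]
Nonnegative vectors cannot cancel, so $v^+$ is supported in $J$. Thus $a_k=B(v^+-v)/h$ lies in the span of $B_J$. Doing this for each $k$ gives $A_S=B_JW$, where $W$ must be an invertible $K\times K$ matrix.

\paragraph{One entry determines the learned feature.}
Fix $i\in S$. Since $\sum_j (W^{-1})_{ij}W_{ji}=1$, there is a $j$ for which both factors are nonzero. In words, $b_j$ is needed to write $a_i$, and $a_i$ is needed to write $b_j$. Sparse representations are unique, so these two facts do not depend on $S$. Therefore a good support contains $i$ exactly when its learned support contains $j$. This is what activation recovery requires.

If $i$ is also the only atom common to the good supports containing $i$, then no other atom can appear in the representation of $b_j$. So $b_j$ is a multiple of $a_i$. The multiple is positive because the columns of $W$ are codes. This is direction recovery.

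\paragraph{Allowing error.}
With approximate reconstruction, the code of the center might have entries too small to survive a move but too large to ignore. It has at most $K$ nonzero entries, however, so one of any $K+1$ scales is free of them. We choose $h$ at that scale.

\paragraph{What is borrowed.}
From \cite{pkg} we keep the reduction to good supports (Lemma~\ref{lem:good}), the observation that large coordinates survive small moves, and the idea of bounding F1 by comparing the learned code with a linear function of $z(x)$. Pigeonholing over scales is a standard device. The choice of $j$ is the usual linear-algebra proof of symmetric basis exchange (see \cite{brualdi} for the matroid version). Our contribution is the midpoint argument, and the use of basis exchange in place of intersections.

\section{Theoretical Results}\label{sec:results}

We work in the model of \cite{pkg}. Fix a sparsity $K$ and a constant $\gamma\in(0,1)$.

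\begin{definition}
An $(m,K)$-dictionary consists of a matrix $B\in\RR^{d\times m}$ and a map $u:X\to\RR_+^m$ such that the columns of $B$ are unit vectors, each $u(x)$ has at most $K$ nonzero entries, and $\|Bv\|_2\ge\gamma\|v\|_2$ whenever $v$ has at most $2K$ nonzero entries.
\end{definition}

\begin{postulate}[The Linear Representation Hypothesis]
The representation is $f(x)=Az(x)$ for some $(M,K)$-dictionary $A,z$.
\end{postulate}

Draw $x$ from a distribution $\DD$, and put $S(x)=\supp(z(x))$. The \emph{prevalence} of atom $i$ is $p_i=\Pr[i\in S(x)]$. The \emph{tail mass} $T(m)$ is the sum of all but the $m$ largest prevalences. As in \cite{pkg}, recovery statements concern atoms with $p_i>0$. For positive constants $\rho,c_-,c_+$, the distribution is \emph{$(\rho,c_-,c_+)$-regular} if it has the following two properties.
\begin{itemize}
\item \emph{Density.} We have $|S(x)|=K$. Given any support $S$ of positive probability, $z_S(x)$ lies in $(0,1)^S$ and has a density between $c_-$ and $c_+$ there.
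\item \emph{Separation.} We have $\Pr[i\in S(x),\,k\notin S(x)]\ge\rho p_i$ whenever $k\ne i$.
\end{itemize}

\paragraph{The recovery principle.}
Fix $C_0>1$ and $m\le M$. Let $\hat A,\hat z$ be any $(m,K)$-dictionary whose loss $\EE\|f(x)-\hat A\hat z(x)\|_2^2$ is at most $C_0$ times the infimum over $(m,K)$-dictionaries. We say that $\hat A$ \emph{$\eta$-recovers} $a_i$ if $\langle\hat a_j,a_i\rangle>\eta$ for some $j$. We say that $\hat z$ \emph{$(\eta,\DD)$-recovers} $z_i$ if, for some $j$ and $\tau$,
\[
\operatorname{F1}:=\frac{2\Pr[z_i>0,\ \hat z_j>\tau]}{\Pr[z_i>0]+\Pr[\hat z_j>\tau]}>\eta.
\]

\begin{theorem}[The Recovery Principle; {\cite[Theorem~2]{pkg}}]\label{thm:recovery}
Suppose $\DD$ is $(\rho,c_-,c_+)$-regular and $\eta<1$. There is a constant $C$, depending only on $\eta,K,\gamma,\rho,c_-,c_+,C_0$, such that whenever
\[
p_i\ge C\,T(m),
\]
$\hat A$ $\eta$-recovers $a_i$ and $\hat z$ $(\eta,\DD)$-recovers $z_i$.
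\end{theorem}

Appendix~\ref{sec:proofs} gives the full proof, which relies on no outside results. A single index $j$ recovers both the direction and the activation, and a single threshold $\tau$ serves all recovered atoms. Separation enters only in the step on directions, so we also obtain the following.

\begin{theorem}[Activation Recovery Without Separation]\label{thm:activation}
Suppose $\DD$ has the density property and $\eta<1$. There is a constant $C$, depending only on $\eta,K,\gamma,c_-,c_+,C_0$, such that $\hat z$ $(\eta,\DD)$-recovers $z_i$ whenever $p_i\ge C\,T(m)$.
\end{theorem}

Two atoms that always occur together have the same activation pattern, so in Theorem~\ref{thm:activation} one learned feature may serve both.

\paragraph{The hierarchical recovery principle.}
Now group the atoms into families of one parent and two children. On each input, a family contributes either nothing, or its parent and exactly one child. Let $T_{\rm fam}(n)$ be the sum of all but the $n$ largest parent prevalences.

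\begin{corollary}[The Hierarchical Recovery Principle]\label{cor:hierarchy}
Suppose $\DD$ has the density property and each child is at least $\kappa>0$ times as prevalent as its parent. Let $C$ be as in Theorem~\ref{thm:activation}. If a parent $i$ satisfies
\[
p_i\ge(2C/\kappa)\,T_{\rm fam}(\lfloor m/3\rfloor),
\]
then $\hat z$ $(\eta,\DD)$-recovers all three members of its family, using three distinct coordinates.
\end{corollary}

The hierarchical regular distributions of \cite{pkg} satisfy these hypotheses, so this contains their Theorem~3. Their requirement that different families be separated is not needed.

\section{Discussion}

\paragraph{Activations and directions.}
Identifiability results commonly assume that supports are diverse enough to tell atoms apart. Examples are the singleton intersection property of Garfinkle and Hillar \cite{garfinkle} and the richness condition of Nelson, Karaletsos, and Locatello \cite{nelson}. For directions, there is a real obstruction. If a child $k$ occurs only with its parent $i$, then $a_k$ can be tilted towards $-a_i$ at no cost in reconstruction \cite[Eq.~(12)]{pkg}. Theorem~\ref{thm:activation} shows that activation patterns face no such obstruction. In particular, it covers hierarchies of any depth and children with several parents.

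\paragraph{Limitations.}
Our midpoint argument needs nonnegative codes. This is already a hypothesis of the recovery principle, although the subspace-matching lemma of \cite{pkg} does not use it. We also do not improve the threshold $T(m)$, and, as in \cite{pkg}, the constant $C$ grows rapidly with $K$. The simulations in \cite{pkg} suggest that trained SAEs recover many more atoms than either proof guarantees.

\appendix

\section{Proofs of Theorems 1 and 2 (the Recovery Principle)}\label{sec:proofs}

Write $B,u$ for $\hat A,\hat z$. Unmarked norms are Euclidean or operator norms, and a vector indexed by a subset of coordinates is padded with zeros. \emph{Constants in $O(\cdot)$ depend only on $K$ and $\gamma$}, and $\epsilon>0$ is always sufficiently small in terms of $K$ and $\gamma$. For $K$-sparse $v,v'$, the definition of a dictionary gives
\begin{equation}\label{eq:stable}
\|Bv\|\le\|v\|_1\le\sqrt K\,\|v\|,
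\qquad
\|v-v'\|\le\|Bv-Bv'\|/\gamma,
\end{equation}
and likewise for $A$.

A \emph{code} for $y\in\RR^d$ is a nonnegative $K$-sparse vector $v$ with $\|Bv-y\|\le\epsilon$. A support $S\subseteq[M]$ of size $K$ is \emph{good} if every point of $A_S[0,1]^S$ has a code.

\begin{lemma}[Change of basis]\label{lem:basis}
For each good $S$, there are a set $J_S\subseteq[m]$ of size $K$ and mutually inverse matrices $W_S\in\RR^{J_S\times S}$ and $V_S\in\RR^{S\times J_S}$, with entries $O(1)$, such that
\begin{equation}\label{eq:basis}
A_S=B_{J_S}W_S+O(\epsilon),
\qquad
B_{J_S}=A_SV_S+O(\epsilon).
\end{equation}
Every entry of $W_S$ is at least $-O(\epsilon)$.
\end{lemma}

\begin{proof}
Put $\lambda=\gamma^3/(48K^2)$, and assume $\epsilon\le\lambda^{K+1}$. Let $v$ be a code for $y=A_S(\frac12,\dots,\frac12)$. One of the $K+1$ disjoint intervals $(\lambda t,t]$, for $t\in\{1,\lambda,\dots,\lambda^K\}$, contains no entry of $v$. Fix this $t$, and let $J=\{j:v_j>t\}$. Then
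\[
\|Bv_J-y\|\le\delta:=\epsilon+\|v_{J^c}\|_1\le2K\lambda t.
\]

Put $h=\gamma t/2$. For $k\in S$, the points $y\pm ha_k$ lie in $A_S[0,1]^S$, so they have codes $v^\pm$. By \eqref{eq:stable}, $\|v^+-v\|\le(h+2\epsilon)/\gamma\le t$, and so $J\subseteq\supp(v^+)$. Therefore
\[
q=v^++v^--2v_J
\]
is $2K$-sparse. Since $\|Bq\|\le4\delta$, we get $\|q\|\le4\delta/\gamma$. Outside $J$ we have $0\le v^+\le q$, so $\|v^+_{J^c}\|\le4\delta/\gamma$ as well. It follows that
\[
\|ha_k-B(v^+-v)_J\|\le\epsilon+\delta+\|Bv^+_{J^c}\|\le6\sqrt K\,\delta/\gamma.
\]
Take $(v^+-v)_J/h$, which has norm at most $2/\gamma$, as column $k$ of a matrix $W\in\RR^{J\times S}$. Then
\begin{equation}\label{eq:error}
\|A_S-B_JW\|\le\frac{12K\delta}{\gamma^2t}\le\frac\gamma2.
\end{equation}

Hence $\sqrt K\|Ww\|\ge\|B_JWw\|\ge\gamma\|w\|/2$ for all $w\in\RR^S$. So $W$ is injective, which forces $|J|=K$, and $\|W^{-1}\|=O(1)$. As $v$ is $K$-sparse, we conclude that $v_{J^c}=0$ and $\delta=\epsilon$. Since $t\ge\lambda^K$, \eqref{eq:error} now gives the first equation in \eqref{eq:basis}, and multiplying by $W^{-1}$ gives the second.

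Finally, $a_k\in A_S[0,1]^S$ has a code. This code is nonnegative, and by \eqref{eq:stable} it is within $O(\epsilon)$ of column $k$ of $W$.
\end{proof}

These matrices agree across supports. For good $S$ and $S'$, \eqref{eq:stable} and \eqref{eq:basis} give
\begin{equation}\label{eq:agree}
\begin{aligned}
W_Se_i&=W_{S'}e_i+O(\epsilon)&&\text{if } i\in S\cap S',\\
V_Se_j&=V_{S'}e_j+O(\epsilon)&&\text{if } j\in J_S\cap J_{S'},
\end{aligned}
\end{equation}
because each line compares two $K$-sparse approximate representations of one vector, $a_i$ or $b_j$.

\begin{lemma}[Partners]\label{lem:partner}
There is $\theta=\theta(K,\gamma)>0$ with the following property. Each atom $i$ that lies in a good support has a \emph{partner} $j\in[m]$ such that, for every good $S$,
\[
i\in S\iff j\in J_S,
\]
and in that case $(W_S)_{ji}\ge\theta$ and $(V_S)_{ij}\ge\theta$.
\end{lemma}

\begin{proof}
Fix a good $S_0\ni i$. The $K$ products $(V_{S_0})_{ij}(W_{S_0})_{ji}$, for $j\in J_{S_0}$, sum to $1$. Choose a $j$ whose product is at least $1/K$. Both factors are $O(1)$, so both have magnitude at least some $2\theta>0$ depending only on $K,\gamma$. Both are positive, since $(W_{S_0})_{ji}\ge-O(\epsilon)$.

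Now let $S$ be good and apply \eqref{eq:agree}. If $i\in S$, then coordinate $j$ of $W_Se_i$ is at least $\theta$, so $j\in J_S$. If $j\in J_S$, then coordinate $i$ of $V_Se_j$ is at least $\theta$, so $i\in S$.
\end{proof}

Call an input $x$ \emph{good} if $S(x)$ is good and $u(x)$ is a code for $f(x)$. The last lemma, whose argument comes from \cite{pkg}, bounds the probability $\beta$ that an input is not good.

\begin{lemma}[Most inputs are good]\label{lem:good}
Under the density property, $\beta=O\bigl(C_0T(m)/(c_-\epsilon^{K+2})\bigr)$.
\end{lemma}

\begin{proof}
Keeping only the $m$ most prevalent atoms of $A,z$ gives an $(m,K)$-dictionary. On an input that loses $n$ active atoms, its squared error is at most $n^2\le Kn$. Hence the learned error $r(x)=\|f(x)-Bu(x)\|$ satisfies $\EE r^2\le C_0KT(m)$.

Suppose $S$ has positive probability and is not good. Choose $w\in[0,1]^S$ such that $A_Sw$ has no code, and a subcube of $[0,1]^S$ of side $\epsilon/(2K)$ containing $w$. If $S(x)=S$ and $z_S(x)$ lies in this subcube, then $\|f(x)-A_Sw\|\le\epsilon/2$, so $r(x)>\epsilon/2$. Summing over $S$ and using Markov's inequality,
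\[
c_-\Bigl(\frac{\epsilon}{2K}\Bigr)^K\Pr[S(x)\text{ is not good}]\le\Pr[r>\epsilon/2]\le\frac{4C_0KT(m)}{\epsilon^2}.
\]
The right side also bounds $\Pr[r>\epsilon]$. Since $c_-\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:recovery} and~\ref{thm:activation}]
We may assume $0<\eta<1$. Note that $c_+\ge1$. Put $\epsilon=c(1-\eta)/c_+$ for a sufficiently small $c=c(K,\gamma)>0$. By Lemma~\ref{lem:good}, there is a constant $C=O\bigl(C_0/(c_-\epsilon^{K+3})\bigr)$ with $\beta\le\epsilon CT(m)$. If $p_i\ge CT(m)$, then $\beta\le\epsilon p_i<p_i$. So $i$ lies in a good support and has a partner $j$.

\medskip\noindent\emph{Activations.}
Let $x$ be good, with support $S$. The vectors $u(x)$ and $W_Sz_S(x)$ are $K$-sparse, and $B$ sends both to within $O(\epsilon)$ of $f(x)$. Thus $u(x)=W_Sz_S(x)+O(\epsilon)$. By Lemma~\ref{lem:partner} and the lower bound on the entries of $W_S$, there is a threshold $\tau=O(\epsilon)$, independent of $x$ and $i$, such that
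\[
u_j(x)\le\tau\quad\text{if }z_i(x)=0,
\qquad
u_j(x)\ge\theta z_i(x)-\tau\quad\text{if }z_i(x)>0.
\]
On good inputs, the events $\{z_i>0\}$ and $\{u_j>\tau\}$ can therefore disagree only when $0<z_i\le2\tau/\theta$. By the density property, this has probability at most $2c_+\tau p_i/\theta$. Hence
\[
1-\operatorname{F1}
=\frac{\Pr[\text{the events disagree}]}{p_i+\Pr[u_j>\tau]}
\le\frac{\beta}{p_i}+\frac{2c_+\tau}{\theta}
=O(c_+\epsilon)<1-\eta.
\]
This proves Theorem~\ref{thm:activation}.

\medskip\noindent\emph{Directions.}
Now assume separation, and replace $C$ by $C/\rho$, so that $\beta<\rho p_i$. Fix a good $S_0\ni i$ and put $w=V_{S_0}e_j$. Then $b_j=Aw+O(\epsilon)$ and $w_i>0$. For each $k\ne i$, separation and $\beta<\rho p_i$ give a good $S$ that contains $i$ but not $k$. We have $j\in J_S$, and $V_Se_j$ vanishes at $k$, so $w_k=O(\epsilon)$ by \eqref{eq:agree}. Since $w$ is $K$-sparse, $b_j=w_ia_i+O(\epsilon)$. Taking norms gives $w_i=1+O(\epsilon)$, and so $\langle b_j,a_i\rangle\ge1-O(\epsilon)>\eta$. This proves Theorem~\ref{thm:recovery}.
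\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
The $\lfloor m/3\rfloor$ most prevalent families contain at most $m$ atoms, and the total prevalence of a family is twice that of its parent. So $T(m)\le2T_{\rm fam}(\lfloor m/3\rfloor)$. Each member of the family of $i$ then has prevalence at least $\kappa p_i\ge CT(m)$, and Theorem~\ref{thm:activation} applies. For any two members, exactly one is active with probability at least $\kappa p_i>\beta$. Some good support therefore contains just one of the two, so their partners differ.
\end{proof}

\end{document}
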